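# Robust Ex-Learning under Recursive Operators Is Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bārzdiņš conjectured that a class of recursive functions which stays learnable under all effective transformations is contained in a recursively enumerable class. Equivalently, a total algorithm predicts each function of the class from its past values, with finitely many errors. Fulk refuted the conjecture.

We show that it becomes true after one change. Suppose that a class stays **Ex**-learnable under every recursive operator *that maps the class to total functions*. Then it has a predictor *that halts on all data from the class*. Hence Gold's identification by enumeration learns the class, from a list whose programs may diverge only after the data have refuted them. No uniformity in the operator is assumed. For this notion of robustness, all criteria between such prediction and **Ex** coincide, consistent learning among them. The result is sharp: some infinite robust class has no infinite subclass that can be learned with total hypotheses only.

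For behaviorally correct learning we prove a transfer theorem. Whenever **Bc** is not contained in a countably generated criterion that is invariant under limit reductions, a robustly **Bc**-learnable class witnesses this. This holds both for general recursive and for recursive operators.

## 1 Introduction

Suppose that a machine learns a class of objects, and that the class remains learnable however its objects are transformed. Such a class is called robustly learnable. One would expect so strong a property to say something about *how* the class can be learned. Is there one simple method that handles all robustly learnable classes? Or do they need all the methods that learning in general needs? We study these questions in inductive inference.

Here a learner reads the values f(0), f(1), … of a recursive function and outputs programs. It **Ex**-identifies f if its outputs converge to one program for f [Gol67]. It **Bc**-identifies f if almost all of its outputs are programs for f. The oldest method is Gold's identification by enumeration: go through a fixed list of programs and output the first one that reproduces the data. When all listed programs are total, the method learns the subclasses of recursively enumerable classes. These form the family **NUM**. They are also exactly the classes whose members a total algorithm predicts with finitely many errors [BF72].

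Some **Ex**-learnable classes lie outside **NUM**. The standard example is SD, the class of recursive f such that f(0) is a program for f. Bārzdiņš conjectured that every such example can be made unlearnable by an effective transformation. Zeugmann [Zeu86] formalized the conjecture and proved it for finite and for reliable identification. Fulk [Ful90] refuted it for **Ex**. Jain, Smith and Wiehagen [JSW01] showed that the mind change and team hierarchies have robust witnesses, and Jain [Jai99] separated **Bc** from **Ex** robustly.

Two notions of robustness occur in [JSW01]. A class is *robust* if it stays learnable under all general recursive operators. It is *recrobust* if it stays learnable under all recursive operators that map the class itself to total functions. Fulk's counterexample, the mind change hierarchy and even a self-describing class survive the second, stronger test [JSW01, Section 6]. It thus seemed that little of the conjecture could be saved for either notion.

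Our main result, Theorem 11, shows that for recrobustness the conjecture fails only because it asks the predictor to be total.

> Every recrobustly **Ex**-learnable class has a predictor that halts on all initial segments of its members and errs only finitely often on each member.

This is the classical criterion **NV′**. It suffices that the class be **Ex**-learnable and its images **Bc**-learnable. By Proposition 5, the conclusion has two other forms.

- Gold's procedure learns the class from a list of programs, each of which keeps producing values as long as it agrees with a member of the class.
- The class belongs to **NUM** once each value is preceded by a delay whose length is computed from the earlier values.

The conclusion does not exclude self-description, since SD is in **NV′**. By [JSW01], self-description cannot be excluded altogether. What disappears is the power of **Ex** beyond search. In particular, the advantage of inconsistent over consistent learners [BB75, WZ95] has no recrobust witness (Corollary 12).

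The theorem is sharp in two senses. First, **NV′** is the least criterion that contains the recrobustly **Ex**-learnable classes and is closed under subclasses and the removal of delays (Corollary 13). Second, **NV′** cannot be replaced by learning with hypotheses that are total on data from the class (Theorem 14). The infinite recrobust class constructed there has finite intersection with every recursively enumerable class and with every finitely identifiable class.

For **Bc** we prove a general richness theorem (Theorem 19). Let **J** be a criterion with countably many learners that is invariant under limit reductions, that is, under invertible recodings found in the limit. If **J** contains all robustly **Bc**-learnable classes, under either notion, then it contains all of **Bc**. Jain's theorem is the case **J** = **Ex**.

The closest earlier result is due to Case, Jain, Stephan and Wiehagen [CJSW04]. They showed that *uniformly* robust **Ex**-learning, with general recursive operators, implies consistent learning. We use more operators but no uniformity, and **NV′** is strictly smaller than consistent learning. Ott and Stephan [OS99] obtained **NUM** itself by demanding one learner for all primitive recursive images together.

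Several ingredients have earlier sources. Lemma 10 adapts the time-limited diagonalization with which Ott and Stephan bound hyperrobustly learnable classes. The use of running times of hypotheses goes back to [BB75]. Sections 4 and 5 use splitting trees in the manner of Spector [Spe56], together with the non-effective thinning of [JSW01, Theorem 35].

Section 2 contains definitions and basic facts. Section 3 proves the main theorem, and Section 4 shows that total hypotheses do not suffice. Section 5 treats **Bc**, and Section 6 concludes.

## 2 Notation and Preliminaries

For recursion theory we follow [Rog67]. N is the set of natural numbers and ℛ the class of total recursive functions. We fix a standard programming system φ, and Φ_e(x) is the number of steps of program e on input x. The sign ↓ means "is defined".

SEG is the set of finite strings of numbers, Λ is the empty string, and |σ| is the length of σ. Juxtaposition denotes concatenation. We put f[n] = f(0)…f(n−1). Strings are identified with finite functions, so σ ⊆ f means that σ is an initial segment of f. The sign ⊂ denotes proper inclusion. Two partial functions are *inconsistent* if they are defined and different at some argument.

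### 2.1 Function Identification

A *machine* is a partial recursive map from SEG to N. Let M_0, M_1, … be an effective list of all machines. The following criteria are standard; see [CS83, ZZ08].

**Definition 1** Let f ∈ ℛ, and let M be defined on every f[n].

(a) M **Ex**-identifies f if the sequence M(f[n]) converges to a program for f.

(b) M **Bc**-identifies f if M(f[n]) is a program for f for almost all n.

(c) M **Cons**-identifies f if it **Ex**-identifies f and f[n] ⊆ φ_{M(f[n])} for all n.

(d) M **Total**-identifies f if it **Ex**-identifies f and φ_{M(f[n])} is total for all n.

Each criterion **I** also denotes the family of classes all of whose members are **I**-identified by one machine. **Team**_n**I** consists of the unions of n classes from **I** [Smi82]. **Ex**_0 is finite identification, in which the learner may wait but then outputs a single, correct program. **NUM** consists of the subclasses of recursively enumerable classes of total functions.

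For **Ex** and **Bc** we may and do take the learners to be total. Both families are closed under adding finitely many recursive functions to a class.

**Definition 2** (see [CS83]) A class 𝒞 ⊆ ℛ is in **NV′** if there is a partial recursive P such that, for every f ∈ 𝒞, we have P(f[n])↓ for all n and P(f[n]) = f(n) for almost all n.

### 2.2 Operators

A recursive operator is an effective, monotone and compact map on partial functions. It is *general recursive* if it maps every total function to a total function.

By [JSW01, Proposition 7], there is an effective list Θ_0, Θ_1, … of recursive operators such that every recursive operator agrees on total functions with some Θ_k, and Θ_k(σ) is a finite function whose table can be computed from k and σ. We always take operators in this form. Thus Θ(f) = ⋃_n Θ(f[n]), and inconsistency of Θ(σ) and Θ(τ) is decidable.

**Definition 3** [JSW01] Let 𝒞 ∈ **I**.

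(a) 𝒞 is (**I**, **J**)-*robust* if Θ(𝒞) ∈ **J** for every general recursive operator Θ.

(b) 𝒞 is (**I**, **J**)-*recrobust* if Θ(𝒞) ∈ **J** for every recursive operator Θ with Θ(𝒞) ⊆ ℛ.

Clearly (b) implies (a).

### 2.3 Some Useful Propositions

**Definition 4** Let 𝒞 ⊆ ℛ.

(a) A uniformly partial recursive list h_0, h_1, … is *safe* for 𝒞 if it contains every member of 𝒞 and, for all i, n and f ∈ 𝒞, f[n] ⊆ h_i implies h_i(n)↓.

(b) A *delay* for 𝒞 is a partial recursive w: SEG → N that is defined on all initial segments of members of 𝒞. For f ∈ 𝒞 let

f^w = 0^{w(f[0])} (f(0)+1) 0^{w(f[1])} (f(1)+1) …,

and let 𝒞^w = {f^w | f ∈ 𝒞}.

On input f[n], Gold's procedure examines h_0, h_1, … in turn. It computes h_i(0), …, h_i(n−1) in this order, and passes to the next function at the first mismatch. It outputs a program for the first h_i without a mismatch. If the list is safe for 𝒞 and f ∈ 𝒞, all these computations halt, and the procedure **Cons**-identifies f.

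**Proposition 5** *For 𝒞 ⊆ ℛ the following are equivalent.*

*(a) Some list is safe for 𝒞.*

*(b) 𝒞 ∈ **NV′**.*

*(c) 𝒞^w ∈ **NUM** for some delay w for 𝒞.*

PROOF. (a) ⇒ (b). On f[n], let Gold's procedure select h_i, and predict h_i(n).

(b) ⇒ (a). Let P be a predictor for 𝒞. For σ ∈ SEG, let h_σ begin with σ and continue by h_σ(n) = P(h_σ[n]). These functions form a safe list.

(b) ⇒ (c). Let w(σ) be the running time of P on σ. For τ ∈ SEG define H_τ as follows. Obtain σ from τ by deleting the zeros and subtracting 1 from the other entries. Emit τ. Then simulate P(σ), emitting one 0 per step. If it halts with value y, emit y+1, replace σ by σy, and repeat the simulation.

The H_τ are total and uniformly recursive. If f ∈ 𝒞, then f^w = H_τ for every sufficiently long τ ⊆ f^w with a nonzero last entry.

(c) ⇒ (b). An effective list of total functions containing 𝒞^w is safe for it, so 𝒞^w has a predictor P′. From f[n], compute the part of f^w that precedes the entry f(n)+1. Apply P′ to it, and subtract 1 if the result is positive. ■

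**Proposition 6** ***NUM** ∪ **Ex**_0 ⊆ **Total** ⊆ **NV′** ⊂ **Cons** ⊂ **Ex** ⊂ **Bc**.*

PROOF. The first inclusion is clear. For the second, predict φ_{M(σ)}(|σ|). The third follows from Proposition 5. The last two proper inclusions are classical [BB75, CS83, WZ95].

To separate **NV′** from **Cons**, take all finite variants of the total functions Φ_e. This class is in **Cons**, because "Φ_e(x) = y" is decidable. Every string is an initial segment of a member, so a predictor for the class would be total. The class would then be in **NUM**. Running all programs with the enumerated functions as time bounds would give ℛ ∈ **NUM**, which is false. ■

The next notion is related to the reductions of [FKS95].

**Definition 7** Let 𝒮, 𝒮′ ⊆ ℛ. We write 𝒮 ≤ 𝒮′ (*limit reduction*) if there is a recursive K: SEG → N × N such that, for every f ∈ 𝒮, the sequence K(f[n]) converges to a pair (i, j) with

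Θ_i(f) ∈ 𝒮′ and Θ_j(Θ_i(f)) = f.

A family **J** is *limit-invariant* if 𝒮 ≤ 𝒮′ and 𝒮′ ∈ **J** imply 𝒮 ∈ **J**.

**Proposition 8** ***Ex**, **Bc** and their team versions are limit-invariant. The same holds when the learners have access to a fixed oracle.*

PROOF. Transform each total learner M as follows. On f[n], compute (i, j) = K(f[n]) and the longest string τ ⊆ Θ_i(f[n]). Output a program for Θ_j(φ_{M(τ)}) that depends only on j and M(τ). If (i, j) is the limit pair and M identifies Θ_i(f), then the new learner identifies f in the same sense. ■

## 3 Recrobust Ex-Identification and Prediction

An **Ex**-learner yields a predictor if one knows how long to wait for its current hypothesis. We obtain such time limits from the learners of suitable images. The first step concerns only the growth of functions.

**Definition 9** A class 𝒮 ⊆ ℛ is *predictably bounded* if there is a partial recursive b such that, for every u ∈ 𝒮, we have b(u[n])↓ for all n and u(n) < b(u[n]) for almost all n.

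**Lemma 10** *There is a general recursive operator Γ such that every 𝒮 ⊆ ℛ with Γ(𝒮) ∈ **Bc** is predictably bounded.*

PROOF. For j ∈ N and σ ∈ SEG, search by dovetailing for a string τ ⊇ σ such that M_j(τ)↓ and φ_{M_j(τ)}(|τ|)↓. Let t(j, σ) be the number of steps this search takes, possibly ∞. If it finds τ, let R(j, σ) be τ followed by φ_{M_j(τ)}(|τ|) + 1. Then M_j(τ) is wrong for every function extending R(j, σ).

Given a total function u, we build strings σ_0 = Λ ⊂ σ_1 ⊂ … and put Γ(u) = ⋃_n σ_n. Let c_n(j) be the number of stages before stage n at which j was served.

Stage n

1. Call j *eligible* if j ≤ n and t(j, σ_n) ≤ u(n).
2. If no j is eligible, let σ_{n+1} = σ_n0.
3. Otherwise *serve* the eligible j that minimizes j + c_n(j), taking the least j in case of a tie. Let σ_{n+1} = R(j, σ_n).

End stage n

Every stage halts, so Γ is general recursive. Moreover σ_n is computed from u[n] alone.

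If j is eligible infinitely often, then it is served infinitely often. Otherwise j + c_n(j) has a final value m. At every late stage at which j is eligible, some j′ with j′ + c_n(j′) ≤ m is then served. This can happen only finitely often.

Now let M_j **Bc**-identify Γ(𝒮), and define b(u[n]) = t(j, σ_n). Let u ∈ 𝒮. Every sufficiently long initial segment of Γ(u) is a solution of the search above σ_n. Hence b(u[n])↓ for all n.

Each service of j produces a new initial segment of Γ(u) on which M_j is wrong. So j is served only finitely often, and therefore it is eligible only finitely often. Thus u(n) < b(u[n]) for almost all n. ■

We would like to apply the lemma to the running times of the hypotheses of a learner. There is an obstacle. An operator that is total on the class must stop waiting for a hypothesis when the learner abandons it. Its output therefore depends on values of f that the predictor has not seen. If the predictor guesses these values, it may call b on a string where b diverges.

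We overcome this by using the lemma twice. The first application gives time limits at certain checkpoints. The second bounds those limits one checkpoint in advance.

**Theorem 11** *Every (**Ex**, **Bc**)-recrobust class is in **NV′**.*

PROOF. Let 𝒞 be (**Ex**, **Bc**)-recrobust, and let the total machine M **Ex**-identify 𝒞. If Ψ is a recursive operator with Ψ(𝒞) ⊆ ℛ, then Γ∘Ψ is such an operator too. Lemma 10 therefore gives:

(∗) Ψ(𝒞) is predictably bounded for every recursive operator Ψ with Ψ(𝒞) ⊆ ℛ.

Define the *checkpoints* of a total function f as follows. Let n_0 = 0. Let n_{k+1} be the least s > n_k such that

(i) M(f[s]) ≠ M(f[n_k]), or

(ii) Φ_{M(f[n_k])}(x) ≤ s for all x ≤ n_k.

The test for s uses only f[s]. Hence f[n] effectively determines the list of all checkpoints that are at most n. For f ∈ 𝒞 all checkpoints exist. Indeed, if (i) never holds, then M(f[n_k]) is a program for f, so (ii) eventually holds.

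Let u_f(k) = n_{k+1}. The map f ↦ u_f is a recursive operator that is total on 𝒞. By (∗), there is a predictable bound b for {u_f | f ∈ 𝒞}. Next let

v_f(k) = b(u_f[k+1]).

The map f ↦ v_f is again a recursive operator that is total on 𝒞. By (∗), there is a predictable bound b′ for {v_f | f ∈ 𝒞}. Define P as follows.

P(f[n])

1. Compute the checkpoints n_0 < … < n_k that are at most n. This gives u_f[k] = n_1 … n_k.
2. Compute v_f[k] = b(u_f[1]) … b(u_f[k]), and then B = b′(v_f[k]).
3. Run program M(f[n]) on input n for B steps. Output its result if it halts, and 0 otherwise.

End

Let f ∈ 𝒞. In step 2, the functions b and b′ are applied only to true initial segments of u_f and v_f. So P(f[n])↓ for every n.

Let p be the final program of M on f. As n grows, so does k. For all sufficiently large n, we therefore have M(f[m]) = p for every m ≥ n_k, and

n_{k+2} = u_f(k+1) < b(u_f[k+1]) = v_f(k) < b′(v_f[k]) = B.

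As M makes no further mind change, the checkpoint n_{k+2} is obtained through (ii). Hence Φ_p(x) ≤ n_{k+2} for all x ≤ n_{k+1}. Since n < n_{k+1}, it follows that Φ_p(n) < B. Thus P(f[n]) = φ_p(n) = f(n). ■

**Corollary 12** *Let **NV′** ⊆ **I** ⊆ **Ex**; for example, let **I** = **Cons**. For 𝒞 ⊆ ℛ the following are equivalent.*

*(a) 𝒞 is (**Ex**, **Ex**)-recrobust.*

*(b) 𝒞 is (**I**, **I**)-recrobust.*

*(c) For every recursive operator Θ with Θ(𝒞) ⊆ ℛ, some list is safe for Θ(𝒞).*

PROOF. By Proposition 5, (c) implies (b). Clearly (b) implies (a). Assume (a), and let Θ(𝒞) ⊆ ℛ. Recursive operators are closed under composition, so Θ(𝒞) is itself (**Ex**, **Ex**)-recrobust. Theorem 11 and Proposition 5 give (c). ■

**Corollary 13** *Let **J** be closed under subclasses, and suppose that 𝒞^w ∈ **J** implies 𝒞 ∈ **J** whenever w is a delay for 𝒞. Then **J** contains all (**Ex**, **Ex**)-recrobust classes iff **NV′** ⊆ **J**.*

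PROOF. One direction is Theorem 11. For the other, note that every recursively enumerable class is (**Ex**, **Ex**)-recrobust, since its total images are recursively enumerable. So **NUM** ⊆ **J**, and Proposition 5 gives **NV′** ⊆ **J**. ■

The last part of the proof of Proposition 5 shows that **NV′** itself satisfies the hypothesis on **J**.

## 4 Total Hypotheses Do Not Suffice

A predictor has to halt only on the next argument. One might hope to strengthen Theorem 11 so that, on data from the class, each hypothesis halts on all arguments. The self-describing recrobust class of [JSW01, Section 6] has this property. In general the strengthening is false.

**Theorem 14** *There is an infinite (**Ex**, **Ex**)-recrobust class 𝒟 with no infinite subclass in **Total**. In particular, 𝒟 has finite intersection with every class in **NUM** ∪ **Ex**_0.*

PROOF. We first define a class 𝒰 that contains many copies of itself. We then choose 𝒟 along a descending sequence of such copies.

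Let ψ_e(x) = min(φ_e(x), 1). A *block* is a string (e+2)ψ_e[n], where ψ_e is defined below n. The block is *ready* if also ψ_e(n)↓. A *node* is a concatenation of finitely many blocks, all of which except possibly the last are ready. The entries greater than 1 mark the beginnings of the blocks. A node is *ready* if all its blocks are ready. In particular Λ is ready.

The nodes form a recursively enumerable tree, and so do the ready nodes. Only ready nodes have children. The children of a ready node ν are:

- the *restarts* ν(d+2), for d ∈ N;
- if ν ≠ Λ, the *continuation* νc(ν), where c(ν) = ψ_e(n) for the last block (e+2)ψ_e[n] of ν.

Let 𝒰 be the class of infinite branches with finitely many restarts. Then 𝒰 ∈ **Ex**, since a learner can conjecture that the current block goes on forever. The initial segments of members of 𝒰 are exactly the ready nodes.

A *copy* is a partial recursive map V from nodes to nodes, defined on all nodes, with the following properties.

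(A) If ν ⊂ ν′, then V(ν) ⊂ V(ν′).

(B) If ν ≠ Λ is ready, then V(ν)c(ν) ⊆ V(νc(ν)).

(C) For every f ∈ 𝒰, the function V(f) = ⋃_n V(f[n]) is in 𝒰.

A copy induces a recursive operator. By (A) and (B), it maps a nonempty ready node ν to a nonempty ready node with c(V(ν)) = c(ν). Hence copies are closed under composition. If ν is ready, then μ ↦ νμ is a copy.

**Claim 15** *Let Θ be a recursive operator with Θ(𝒰) ⊆ ℛ. Let δ be a partial recursive {0,1}-valued function that is defined on all nonempty ready nodes. Then there is a copy W such that*

*(a) Θ(W(𝒰)) ∈ **Ex**, and*

*(b) every h ∈ W(𝒰) has infinitely many nonempty initial segments σ with σc(σ)δ(σ) ⊆ h.*

PROOF. If there is a ready node above which Θ is constant on 𝒰, let σ_* be such a node and let Δ be the identity operator. Otherwise let σ_* = Λ and Δ = Θ.

In both cases Δ is total on 𝒰 and is not constant on 𝒰 above any ready node. So, above any ready σ, a search finds two ready nodes with inconsistent Δ-images. Keep the first, repeat the search above the second, and so on. This gives ready extensions σ⟨0⟩, σ⟨1⟩, … of σ with pairwise inconsistent Δ-images. The map (σ, j) ↦ σ⟨j⟩ is partial recursive and is defined whenever σ is ready.

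By the recursion theorem with parameters, we can compute from τ ∈ SEG and d ∈ N a program r = r(τ, d) whose successive values are the bits emitted by the following process. It starts with σ = τ(r+2) and performs rounds 0, 1, ….

Round n

1. Compute c = ψ_d(n) and emit c.
2. Compute a = δ(σ) and emit a. Compute σ⟨0⟩ and σ⟨1⟩.
3. For t = 0, 1, …, test whether Δ(σca0^t) is inconsistent with Δ(σ⟨j⟩) for some j ∈ {0,1}. If it is not, emit 0 and go on to the next t. If it is, go to step 4.
4. Call σ⟨j⟩, for the least such j, the *exit* of the round. Replace σ by σca0^t.

End round n

Suppose that τ is ready, that round n starts, and that ψ_d(n)↓. We show that the round ends.

At the start of the round, σ consists of τ(r+2) and the bits emitted so far. So σ is a node. Since step 1 emits a further bit, σ is ready and c(σ) = c. Hence step 2 halts.

If step 3 never ended, then σca0^∞ = τ(r+2)ψ_r would belong to 𝒰. Its Δ-image would be total, and so inconsistent with Δ(σ⟨0⟩) or with Δ(σ⟨1⟩). By compactness, some test in step 3 would succeed, a contradiction.

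We now define W on nodes, together with a ready node E(ν) ⊇ W(ν) for each ready ν. Let W(Λ) = E(Λ) = σ_*. Let ν = μ(d+2)ψ_d[n] be a node, written with its last block displayed. Consider the process of program r(E(μ)⟨d⟩, d). Let W(ν) be the value of σ at the start of round n. If ν is ready, let E(ν) be the exit of that round.

By induction on the number of blocks and the argument above, these values are defined. Properties (A) and (B) hold by construction. If f = μ(d+2)ψ_d ∈ 𝒰, then all rounds of the corresponding process end, so ψ_r is total and W(f) ∈ 𝒰. This gives (C). Each of these rounds supplies a segment σ as required in (b).

It remains to prove (a). If Θ is constant above σ_*, then Θ(W(𝒰)) has one element. Otherwise Δ = Θ. Let ν be ready. Its restarts are mapped by W to extensions of the nodes E(ν)⟨d⟩. Its continuation, if there is one, is mapped to a node whose Θ-image is inconsistent with Θ(E(ν)). Thus the functions Θ(W(ν′)), for the children ν′ of ν, are pairwise inconsistent.

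Given Θ(W(f)) with f ∈ 𝒰, we can therefore compute f. At each node we search for the unique child ν′ with Θ(W(ν′)) ⊆ Θ(W(f)). Hence Θ(W(𝒰)) ≤ 𝒰, and Proposition 8 gives (a). □

We now choose copies V_0, V_1, … and functions f_0, f_1, …. The choices are not effective. Let V_0 be the identity.

Step k

1. Suppose there is a ready ν such that M_k(V_k(ν)) is undefined or is a program for a non-total function. Then let V(μ) = V_k(νμ), and let δ be constantly 0.

   Otherwise let V = V_k. For nonempty ready σ, let δ(σ) be the least bit different from φ_{M_k(V(σ))}(|V(σc(σ))|).

2. Suppose that Θ_k(f) is not total for some f ∈ V(𝒰). Then let f_k be such an f, and let Θ be the identity.

   Otherwise let f_k be any member of V(𝒰), and let Θ = Θ_k∘V.

3. Take W from Claim 15 for Θ and δ, and let V_{k+1} = V∘W.

End step k

Let 𝒟 = {f_k | k ∈ N}. The classes V_k(𝒰) decrease, so f_j ∈ V_{k+1}(𝒰) whenever j > k.

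The machine M_k does not **Total**-identify any member of V_{k+1}(𝒰). In the first case of item 1, every such member extends V_k(ν). In the second case, let h ∈ W(𝒰) and σc(σ)δ(σ) ⊆ h. By (B), the function V(h) has the value δ(σ) at the argument |V(σc(σ))|. So M_k(V(σ)) is wrong for V(h), and this happens for infinitely many σ.

It follows that M_k **Total**-identifies only finitely many members of 𝒟, and that it fails on f_{k+1}. Thus no infinite subclass of 𝒟 is in **Total**, and 𝒟 ∉ **Total**. Since finite classes are in **Total**, the class 𝒟 is infinite.

Finally, 𝒟 ⊆ 𝒰, so 𝒟 ∈ **Ex**. Suppose that Θ_k(𝒟) ⊆ ℛ. Then the second case of item 2 occurred at step k, so Θ_k(V_{k+1}(𝒰)) ∈ **Ex**. Only finitely many members of 𝒟 lie outside V_{k+1}(𝒰). Hence Θ_k(𝒟) ∈ **Ex**. ■

## 5 Robust Bc-Identification

We now show that robustness does not reduce the power of **Bc**, when power is measured up to limit reductions.

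**Definition 16** A family **J** of subclasses of ℛ is *countably generated* if there are classes ℒ_0, ℒ_1, … such that 𝒮 ∈ **J** iff 𝒮 ⊆ ℒ_k for some k.

One should think of ℒ_k as the class on which the k-th learner succeeds. No effectiveness is required. All criteria in Proposition 8 are countably generated.

Let Q_e be the set of {0,1}-valued total functions with no initial segment in the e-th recursively enumerable set of strings. Let

Q = {0^∞} ∪ {0^e1g | e ∈ N, g ∈ Q_e}.

This set is effectively closed. So it is the set of infinite branches of a recursive binary tree X, which we fix. Let ℐ be the class of *isolated* members of Q, that is, of those g that are the only member of Q extending some g[n].

The next lemma rests on the connection between **Bc** and partial prediction found by Podnieks [Pod74]. Branches of recursive trees are used for robust **Bc**-learning in [OS99].

**Lemma 17** *ℐ ∈ **Bc**, and 𝒮 ≤ ℐ for every 𝒮 ∈ **Bc**.*

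PROOF. On input σ, output a program that extends σ bit by bit as follows. Having produced τ, it waits until one of τ0 and τ1 is seen to have only finitely many extensions in X, and then takes the other. If σ isolates g, then this program computes g, by König's lemma. Hence ℐ ⊆ ℛ and ℐ ∈ **Bc**.

Let 𝒮 ∈ **Bc**, and let G(f) be the characteristic function of the coded graph of f. Since G(𝒮) ≤ 𝒮, some total machine M **Bc**-identifies G(𝒮). Call n an *error* of g if φ_{M(g[n])}(n) is defined and differs from g(n). The {0,1}-valued functions with no error n ≥ m form a set Q_{e(m)}, where e is recursive.

Let f ∈ 𝒮 and g = G(f). Then g has finitely many errors, and they can be enumerated from f. So the least m with g ∈ Q_{e(m)} can be found in the limit.

Choose m′ ≥ m such that M(g[n]) is a program for g whenever n ≥ m′. By induction on n, any member of Q_{e(m)} that extends g[m′] agrees with g at every n. Hence 0^{e(m)}1g ∈ ℐ. This function is computable from f and m, and f is computable from it. Thus 𝒮 ≤ ℐ. ■

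An *embedding* is a recursive map T on binary strings such that T(ρ0) and T(ρ1) are incomparable extensions of T(ρ), for every ρ. It acts on {0,1}-valued functions by T(g) = ⋃_n T(g[n]), and g is uniformly computable from T(g). Embeddings are closed under composition.

**Lemma 18** *For every recursive operator Θ there is an embedding T such that T(ℐ) ⊆ ℐ and Θ(T(ℐ)) ∩ ℛ ∈ **Bc**.*

PROOF. The idea is to grow a fresh copy of X wherever we are waiting for Θ to split. If some wait never ends, the copy grown there is the one we need.

For each e, define a partial map S_e as follows. Let S_e(Λ) = 0^e1. Suppose that ρ ∈ X and S_e(ρ) is defined. Let t(ρ) be the least t for which there are α, β ∈ X of length t such that Θ(S_e(ρ)α) and Θ(S_e(ρ)β) are inconsistent. For the first such pair, put

S_e(ρ0) = S_e(ρ)α and S_e(ρ1) = S_e(ρ)β.

If there is no such t, let t(ρ) = ∞. Note that t(ρ) ≥ 1.

The following procedure is applied to binary strings τ ⊇ 0^e1. It starts with ρ = Λ.

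Test(τ)

1. If ρ ∉ X, reject. Otherwise write τ = S_e(ρ)γ.
2. If t(ρ) > |γ|, then accept if γ ∈ X, and reject if not.
3. Otherwise, if τ extends S_e(ρi) for some bit i, replace ρ by ρi and return to step 1. If there is no such i, reject.

End

The condition in step 2 is decidable, and the procedure always halts. Let Z_e be the set of {0,1}-valued functions z ⊇ 0^e1 such that z[n] is accepted for every n > e. This set is effectively closed, uniformly in e. By the recursion theorem, there is an e such that

Z_e = {0^e1g | g ∈ Q_e}.

Fix this e and drop the subscripts. Then Z is the part of Q above 0^e1, so every isolated member of Z is in ℐ. Note also that, if ρ ∈ X and S(ρ) is defined, then every τ with 0^e1 ⊆ τ ⊆ S(ρ) is accepted. This holds because the strings α and β are taken from the tree X.

*Case 1: t(ρ) = ∞ for some ρ ∈ X with S(ρ) defined.*

The members of Z that extend S(ρ) are exactly the functions S(ρ)g with g ∈ Q. Hence the embedding T(γ) = S(ρ)γ maps ℐ into ℐ. Since t(ρ) = ∞, no two functions in Θ(T(Q)) are inconsistent. So at most one of them is total.

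*Case 2: Not Case 1.*

Then S is defined on all strings in X and on their children. Extend it to an embedding T by putting T(ρi) = T(ρ)i for ρ ∉ X. By the definition of the test, Z = T(Q). As T is a homeomorphism from Q onto Z, it maps ℐ into ℐ.

For every ρ ∈ X, the functions Θ(T(ρ0)) and Θ(T(ρ1)) are inconsistent. So, if g ∈ Q and Θ(T(g)) is total, then g can be computed from Θ(T(g)) bit by bit, uniformly. Thus Θ(T(ℐ)) ∩ ℛ ≤ ℐ. Lemma 17 and Proposition 8 complete the proof. ■

**Theorem 19** *Let **J** be countably generated and limit-invariant, and suppose that **Bc** ⊈ **J**. Then there is a class 𝒟 ∉ **J** of {0,1}-valued recursive functions such that Θ(𝒟) ∩ ℛ ∈ **Bc** for every recursive operator Θ. In particular, 𝒟 is (**Bc**, **Bc**)-robust and (**Bc**, **Bc**)-recrobust.*

PROOF. Let ℒ_0, ℒ_1, … generate **J**. By Lemma 17, ℐ ∉ **J**.

Let V_0 be the identity embedding. Given V_k, take T_k from Lemma 18 for the operator Θ_k∘V_k, and let V_{k+1} = V_k∘T_k. Then

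V_{k+1}(ℐ) ⊆ V_k(ℐ) and Θ_k(V_{k+1}(ℐ)) ∩ ℛ ∈ **Bc**.

Since ℐ ≤ V_k(ℐ), we have V_k(ℐ) ∉ **J**. Choose f_k ∈ V_k(ℐ) − ℒ_k, and let 𝒟 = {f_k | k ∈ N}.

No ℒ_k contains 𝒟, so 𝒟 ∉ **J**. For each k, all but finitely many members of 𝒟 lie in V_{k+1}(ℐ). Hence Θ_k(𝒟) ∩ ℛ ∈ **Bc**. ■

**Corollary 20** *(a) Some (**Bc**, **Bc**)-recrobust class lies outside **Team**_n**Ex** for all n.*

*(b) Fix n and an oracle A. If every (**Bc**, **Bc**)-recrobust class is **Ex**-identified by a team of n machines with oracle A, then so is every class in **Bc**.*

PROOF. Part (b) follows from Theorem 19 and Proposition 8. For (a), recall that **Bc** ⊈ **Team**_n**Ex** for every n [Smi82]. By Lemma 17, ℐ lies outside the union of these families. This union is countably generated and limit-invariant, so Theorem 19 applies. ■

Limit reductions are much coarser than delays. Every **Ex**-learnable class reduces to a finitely identifiable one, by prefixing each function with the learner's final program. So **NV′** is not limit-invariant, and Theorem 19 leaves room for finer restrictions on robust **Bc**-learning.

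## 6 Conclusions

We have shown how much of Bārzdiņš' conjecture is true for operators that need only be total on the class to be learned. Recrobust **Ex**-learning always reduces to prediction, or equivalently to Gold's search through a safe list (Theorem 11 and Corollary 12). In every counterexample to the conjecture for this notion, some predictor works and can fail to halt only on data from outside the class. One cannot go further and ask for total hypotheses (Theorem 14). For **Bc**, every separation from a countably generated, limit-invariant criterion has a robust witness (Theorem 19).

The proof of Theorem 11 uses operators that may be partial outside the class, and we do not claim it for robustness under general recursive operators alone. We also leave open whether Theorem 19 holds with a team criterion in place of **Bc**. A further problem is to describe the recrobustly **Bc**-learnable classes up to delays, as Corollary 13 does for **Ex**.
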